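# Loss Functions for Choosing Prices from Observational Data: A Two-Thirds Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biggs, Gao and Sun describe a class of unbiased loss functions for pricing with logged purchase data. The member that is most robust for *evaluating* a policy treats every offer as having purchase probability 1/2. We ask which member is best for *choosing* a policy, and answer by finding the minimax regret with its exact constant. Take $n$ records, $N$ candidate policies and $m$ equally spaced, uniformly logged prices, with $m,N\to\infty$ and $\log N=o(n)$. The value 1/2 is optimal while $m^3\log N\le n/2$. On finer ladders the optimal value moves to 2/3, and the minimax regret becomes $(1+o(1))(8\log N/(9n))^{1/3}$. One empirical risk minimization followed by a small random discount attains this regret, with no demand estimation. Even with the best local smoothing, the evaluation-robust loss needs 27/16 times as much data, and inverse propensity scoring needs 27/4 times as much. We also obtain the exact constant for nonuniform logging and for classes of bounded pseudo-dimension, and we identify the optimal price experiment.

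## 1 Introduction

A seller's records usually show the price offered to each customer and whether a sale followed. They do not show what the customer was willing to pay. Biggs et al. (2021) view such a record as a corrupted observation of the valuation. Each left inverse of the corruption turns a loss defined on valuations into an unbiased loss defined on records. Three of their left inverses need no demand estimate: inverse propensity scoring (IPS), its complement (CIPS), and a robust choice that minimizes the worst-case variance. These correspond to guessing that offers are accepted with probability 0, 1 and 1/2.

Their theory ranks the losses by the accuracy with which they evaluate a given policy. In their experiments the ranking changes when the losses are used to select a policy, and they leave optimization to future work. We therefore ask: **which guess should a seller make when the goal is to choose prices, and can any other use of the data do better?**

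Selection has a different worst case from evaluation. Noise is largest when the purchase probability $s$ is 1/2. But demand is monotone, so revenue can rise with price at slope at most $s$. A larger $s$ permits a narrower revenue peak, which is harder to find. On a fine ladder the difficulty is governed by $s\cdot s(1-s)$, which is largest at $s=2/3$. Our contributions are as follows.

- We determine the minimax regret over all learning algorithms up to a factor $1+o(1)$. The valuation distribution is unrestricted, the policy class need not contain the optimal policy, and the number of prices may grow at any speed. One formula covers the square-root regime, the cube-root regime and the transition between them.
- We attain this regret with a loss of the form proposed by Biggs et al. On a fine ladder its left inverse is $\frac13\bm R_{\rm IPS}+\frac23\bm R_{\rm CIPS}$, whatever the historical pricing policy.
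- We compute the exact cost of every other constant guess on a fine ladder, allowing arbitrary local smoothing. CIPS ties with the robust loss for selection, although its worst-case variance is four times as large.
- We show that an experiment offering price $p$ with probability proportional to $p^2$ is asymptotically optimal. It needs one third of the data of a uniform experiment.

## 2 Related Literature

Policy learning from logged data commonly optimizes an IPS or doubly robust estimate (Dudík et al., 2011; Athey and Wager, 2021; Zhou et al., 2023). With $m$ uniformly logged actions and $N$ policies, this gives regret of order $\sqrt{m\log N/n}$. Variance penalties were proposed by Swaminathan and Joachims (2015), and constant baselines were used by Joachims et al. (2018). Our upper bound uses an exponential-moment argument of the kind in Gabbianelli et al. (2024). These works do not use monotonicity of demand.

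The cube-root exponent in pricing is well known. It goes back to Kleinberg and Leighton (2003). Paes Leme et al. (2023) show that $\tilde\Theta(\epsilon^{-3})$ adaptive offers are needed to find one $\epsilon$-optimal price. Such lower bounds hide a peak in a flat revenue curve (see also Chen et al., 2025), and so do ours. With logged data and continuous prices, Kallus and Zhou (2018) use kernel smoothing. Xu et al. (2026) obtain $\tilde O(n^{-1/3})$ regret for a distributionally robust objective and finite pseudo-dimension, assuming a bounded noise density. Bian et al. (2024) use monotonicity to handle prices that were never offered. Di et al. (2027) characterize the sample complexity of convex offline bandit models up to doubly logarithmic factors. These results do not identify a leading constant, and the unbiased losses above differ only in the constant.

Our kernel comes from nonparametric statistics. Korostelev (1993) and Donoho (1994) obtained exact sup-norm constants by matching a kernel to the least favorable bump. The closest such result is that of Dümbgen (2003), who derives one-sided triangular kernels and sharp constants for confidence bands around a monotone curve in Gaussian white noise. We borrow that kernel shape. In pricing, the unknown purchase probability determines both the slope and the noise, and with general features it cannot be estimated. We show that one fixed loss nevertheless attains the minimax regret.

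## 3 Problem Formulation

### 3.1 Observational Data and Assumptions

Prices lie on the ladder $\mathcal P=\{1/m,2/m,\dots,1\}$. A customer has features $X$ in an infinite space $\mathcal X$ and a valuation $V\ge0$. The law of $(X,V)$ is arbitrary. We observe $n$ independent records $(X,P,Y)$, where $P\sim\pi_0(\cdot|X)$ and $Y=\mathbb 1\{P\le V\}$. Demand is $S_x(p)=\mathbb P(V\ge p\mid X=x)$, which can be any nonincreasing function from $\mathcal P$ to $[0,1]$.

**Assumption 1 (Ignorability).** $V\perp P\mid X$, and $\pi_0$ is known.

**Assumption 2 (Overlap).** $m\,\pi_0(p|x)\ge\max\{p^2/\kappa,\ \eta\}$ for all $p$ and $x$. Here $\eta>0$ is fixed and $\kappa$ stays bounded.

Both assumptions are in force unless stated otherwise. Summing over $p$ shows that $\kappa\ge1/3$. Only $\kappa$ enters the leading term of the regret. For the lower bound, we need a way to say that $\kappa$ cannot be reduced.

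**Definition 1 (Thin logging).** The historical policy is *$\kappa$-thin* if for every $\epsilon\in(0,1)$ there is a $\zeta>0$ with the following property. For all large $n$ and every $x$, there are $\bar p\le1$ and an interval $I\subset((1-\epsilon)\bar p,\bar p]$ with
$$|I|\ge\zeta,\qquad \pi_0(I|x)\le(1+\epsilon)\,\bar p^{\,2}|I|/\kappa .$$

**Example 1.** Assumption 2 and Definition 1 hold with the same $\kappa$ in each of these cases:

- uniform logging, with $\kappa=1$;
- any deterministic policy mixed with uniform exploration of probability $\eta$, with $\kappa=1/\eta$;
- $\pi_0(p|x)\propto f(p)$ for a continuous positive density $f$ on $[0,1]$, with $\kappa\to\max_p p^2/f(p)$.

### 3.2 Regret

Let $J(\pi)$ denote the expected revenue of a policy. The seller is given a class $\Pi$ of maps $\mathcal X\to\mathcal P$ and may output any stochastic policy. The *regret* is $\sup_{\pi\in\Pi}J(\pi)$ minus the expected revenue of the output. We consider two kinds of classes, each with a complexity $H$:

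- **(F)** $|\Pi|\le N$, with $H=\log N$.
- **(P)** $\Pi$ is countable and has pseudo-dimension at most $d$, with $H=d\log\min\{m,(n/d)^{1/3}\}$.

Case (P) includes linear policies in $d$ features, rounded to the ladder. Countability only serves to avoid measurability questions.

All limits are taken as $n\to\infty$ and $m\to\infty$. In case (F) we assume $N\to\infty$ and $\log N=o(n)$. In case (P) we assume $d=o(n)$, and $d$ may be fixed. We put
$$\rho=\kappa H/n,$$
so that $\rho\to0$. No relation between $m$ and $\rho$ is imposed. The *minimax regret* is the supremum over $\Pi$, of the infimum over algorithms, of the supremum of the regret over laws of $(X,V)$.

### 3.3 Unbiased Loss Functions

Biggs et al. (2021) write their losses as $\tilde Y'\bm R'\bm l$. Here $\tilde Y$ encodes $(P,Y)$, the vector $\bm l$ lists a loss for each valuation, and $\bm R$ is a left inverse of the map from valuations to records. For $q\in[0,1]$, the matrix $\bm R_q=(1-q)\bm R_{\rm IPS}+q\bm R_{\rm CIPS}$ is such a left inverse. It preserves constants and replaces the unobserved indicator $\mathbb 1\{p\le V\}$ by
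$$\hat S_q(p)=q+\frac{\mathbb 1\{P=p\}}{\pi_0(p|X)}\,(Y-q).$$
We use only this formula. Their robust loss is the case $q=1/2$. For $p\le0$ we set $\hat S_q(p)=S_x(p)=1$.

Clearly $\mathbb E[\hat S_q(p)|X]=S_X(p)$. If $Y$ has mean $s$, then $\mathbb E(Y-q)^2$ equals
$$v_q(s)=q^2-(2q-1)s .$$

## 4 Minimax Loss Function

### 4.1 Discounts and Credits

Our rule selects a *list price* and then offers a small random discount. The discount pools data from neighboring prices and cannot lose a sale.

**Definition 2 (The rule $(q,u,\nu)$).** For $u>0$ and integers $k\ge0$, let
$$A(u)=\sum_{k\ge0}(u-k)_+,\qquad K(k)=\frac{(u-k)_+}{A(u)},\qquad \theta=\frac1m\sum_k kK(k),\qquad W=\sum_kK(k)^2 .$$
For $\nu>0$ and a list price $a\in\mathcal P$, put $a_k=a-k/m$ and
$$\phi_a(k)=\Big(a_k+(2q-1)\,\nu\,\frac{K(k)}W\Big)_+,\qquad G_a=\sum_kK(k)\,\phi_a(k)\,\hat S_q(a_k).$$
The rule chooses $\hat\pi\in\Pi$ to maximize the sample mean of $G_{\pi(X)}$. It outputs $\hat\pi^K$, where $\pi^K$ denotes the policy that offers $\max\{\pi(x)-k/m,\ 1/m\}$ with probability $K(k)$.

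This is empirical risk minimization with $\tilde Y'\bm R_q'\bm l$, for the valuation loss $l(V)=-\sum_kK(k)\phi_a(k)\mathbb 1\{a_k\le V\}$. The mean discount is $\theta$. A sale at $a_k$ is credited with $\phi_a(k)$, which differs slightly from the price paid. Since $v_q$ is affine in demand, this adjustment acts as a variance penalty while keeping the loss linear in $\tilde Y$.

**Lemma 1 (Regret bound).** *Suppose $u=o(m)$, $\nu=O(\rho^{1/3})$ and $\rho mW=O(\nu^2)$. Uniformly over $\Pi$ and the law of $(X,V)$, the regret of the rule $(q,u,\nu)$ is at most*
$$\max_{0\le s\le1}\{\theta s+\nu v_q(s)\}+\frac{\rho mW}{2\nu}+o(\nu).\tag{1}$$
*In case (F) the remainder is $O(\nu^2+\nu(u+1)/m)$.*

Appendix A gives the proof. The three main terms account for the discount, the variance and the search over $\Pi$.

### 4.2 The Minimax Solution

Let $u_*>0$ be the unique root of
$$D(u):=\sum_{k\ge0}(u^2-k^2)_+=2m^3\rho,\tag{2}$$
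and define
$$h=\frac{m^2\rho}{A(u_*)},\qquad q_*=\frac{mh}{u_*},\qquad \nu_*=\frac{u_*}m .$$

**Theorem 1 (Upper bound).** *We have $\frac12\le q_*<\frac23$. The rule $(q_*,u_*,\nu_*)$ has regret at most $(1+o(1))h$. In case (F) the factor is $1+O(h+1/m)$.*

**Theorem 2 (Lower bound).** *If the historical policy is $\kappa$-thin, the minimax regret is at least $(1-o(1))h$, in both cases (F) and (P). This does not require Assumption 2.*

The proofs are in Appendices B and C. For every historical policy in Example 1, the minimax regret is therefore $(1+o(1))h$. The lower bound applies to all algorithms, including those that estimate demand.

**Corollary 1 (Coarse and fine ladders).**

1. *If $m^3\rho\le\frac12$, then $q_*=\frac12$ and $h=\sqrt{m\rho/2}$. The rule has no discount and no adjustment, and it minimizes the robust loss of Biggs et al.*
2. *If $m^3\rho\to\infty$, then*
$$q_*\to\frac23,\qquad \frac{u_*}m\sim(3\rho)^{1/3},\qquad h\sim\Big(\frac{8\rho}9\Big)^{1/3}.$$
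*In particular, in case (P) with $m\ge(n/d)^{1/3}$, we have $h\sim\frac23\big(\frac{\kappa d}n\log\frac nd\big)^{1/3}$.*

*Proof.* For $u\le1$, $D(u)=u^2$ and $A(u)=u$. As $u\to\infty$, $D(u)\sim2u^3/3$ and $A(u)\sim u^2/2$. ∎

**Example 2.** Take prices from one cent to one dollar, uniform logging, $n=10^6$ and $H=11$. Then $m^3\rho=11$, so $u_*=3$ and $q_*=11/18$. The discounts are 0, 1 and 2 cents, with probabilities $\frac12,\frac13,\frac16$. In training, sales at these prices receive extra credits of $\frac67,\frac47,\frac27$ cents, so the mean credited price is the list price. The leading term of the regret is $11/6$ cents. In general, $q_*=\frac23-\frac1{6u_*}$ whenever $u_*$ is an integer.

## 5 Relationship to the IPS, CIPS and Robust Losses

### 5.1 The Cost of Another Left Inverse

One might hope to compensate for a different $q$ with a better kernel or surrogate. The next definition allows any such modification near the list price.

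**Definition 3 (Local rule).** A *local rule built on $\bm R_q$* gives each list price $a$ a score $c_a^0+\sum_pc_a(p)\hat S_q(p)$. The coefficients are arbitrary reals, fixed before the data are seen, with $c_a(p)=0$ for $|p-a|>r_n$, where $r_n\to0$. The rule maximizes the mean score over $\Pi$, breaking ties in a fixed order. It may then offer any prices within $r_n$ of the selected list price.

This includes ordinary minimization of the $\bm R_q$ loss and the rules of Lemma 1. It does not include nonlinear functions of the losses, such as sample-variance penalties. Define
$$\Gamma(q)=\max_{0\le s\le1}s\,v_q(s)=\begin{cases}(1-q)^2,&q\le2-\sqrt2,\\[2pt] \dfrac{q^4}{4(2q-1)},&q\ge2-\sqrt2.\end{cases}$$
Its unique minimum on $[0,1]$ is $\Gamma(2/3)=4/27$.

**Theorem 3 (Exact regret of each loss).** *Consider uniform logging and case (F), and fix $q\in[0,1]$.*

1. *If $m^3\rho\to\infty$, the best worst-case regret of a local rule built on $\bm R_q$ is $(1+o(1))(6\Gamma(q)\rho)^{1/3}$.*
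2. *If $m^3\rho\to\tau\in(\frac12,\infty]$, there is a $c_\tau>0$ such that every local rule built on $\bm R_{1/2}$ has worst-case regret at least $(1+c_\tau)h$ for large $n$.*

Appendix D gives the proof. Part 2 shows that the threshold in Corollary 1 is sharp. The table compares the losses on a fine ladder. Its variance column is $\max_sv_q(s)$, the leading worst-case variance for evaluating one price, in units of $p^2/\pi_0(p|x)$.

| Loss | $q$ | Variance | Records for regret $\epsilon$, in units of $\epsilon^{-3}\log N$ | Ratio to the optimum |
|---|---|---|---|---|
| IPS | 0 | 1 | 6 | 27/4 |
| Robust | 1/2 | **1/4** | 3/2 | 27/16 |
| Two-thirds | 2/3 | 4/9 | **8/9** | 1 |
| CIPS | 1 | 1 | 3/2 | 27/16 |

IPS and CIPS are symmetric for evaluation, but CIPS needs a quarter as much data for selection. It is noisy where few customers buy, and there revenue peaks must be wide.

### 5.2 The Value of Recording Refusals

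IPS uses the offered price only when a sale occurs, and CIPS only when none does. Each is the best possible use of the data it sees.

**Proposition 1.** *Consider uniform logging with $m^3\rho\to\infty$, in either case (F) or (P). If the price is erased from every record with $Y=0$, the minimax regret is $(1+o(1))(6\rho)^{1/3}$. If it is instead erased from every record with $Y=1$, the minimax regret is $(1+o(1))(3\rho/2)^{1/3}$.*

The proof is in Appendix E. In the worst case, storing refused prices is worth as much as multiplying the number of customers by 6.75.

## 6 Choosing the Historical Pricing Policy

Suppose there are $d$ customer segments, $\Pi$ contains every assignment of prices to segments, and the seller chooses $\pi_0$ before collecting data. The case $d=1$ is the classical problem of learning one posted price.

**Corollary 2 (Optimal experiment).** *Let $m\ge(n/d)^{1/3}$. The smallest worst-case regret over all historical policies and all algorithms is*
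$$(1+o(1))\Big(\frac{8\,d\log(n/d)}{81\,n}\Big)^{1/3}.$$
*It is approached by $\pi_0(p|x)\propto p^2+\delta$ as $\delta\downarrow0$. Under uniform logging the constant $8/81$ becomes $8/27$.*

*Proof.* Every historical policy is $\frac13$-thin. To see this, split $(\epsilon/2,1]$ into intervals of equal length $\zeta\le\epsilon^2/2$, with right endpoints $\bar p$. Then $\sum3\bar p^{\,2}\zeta\ge1-\epsilon^3/8\ge1/(1+\epsilon)$, so one interval has probability at most $3(1+\epsilon)\bar p^{\,2}\zeta$.

The instances for case (P) in Appendix C use exactly $d$ feature values, so Theorem 2 applies to this $\Pi$. Conversely, $\Pi$ has pseudo-dimension at most $d$, and the proposed policy satisfies Assumption 2 with $\kappa\to\frac13+\delta$. Theorem 1 and Corollary 1 complete the proof. Uniform logging has $\kappa=1$. ∎

## 7 Conclusion and Future Work

The left inverses of Biggs et al. suffice for asymptotically minimax price selection, but the best one depends on the task. The guess 1/2 is best for evaluation and for selection on a coarse ladder. On a fine ladder the seller should guess 2/3 and offer a small triangular discount.

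Our results concern worst-case regret as the number of equally spaced prices grows. They do not give the exact constant for a fixed short ladder, and we have not tested the rule on data. We also assume that the empirical loss can be minimized over $\Pi$. Natural next steps are to treat irregular ladders and to charge the experiment in Section 6 for the revenue it forgoes.

## References

Athey, S., and Wager, S. (2021). Policy learning with observational data. *Econometrica* 89.

Barbour, A. D., and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95.

Bian, Z., Wang, L., and Qi, Z. (2024). A tale of two cities: Pessimism and opportunism in offline dynamic pricing. arXiv:2411.08126.

Biggs, M., Gao, R., and Sun, W. (2021). Loss functions for discrete contextual pricing with observational data. arXiv:2111.09933.

Chen, H., Jin, Y., Lu, P., and Zhang, C. (2025). The query complexity of uniform pricing. arXiv:2507.12733.

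Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.

Di, Q., Zhao, Q., Ji, K., and Gu, Q. (2027). Decision-entropy modulus: Sharp complexity characterizations for offline bandits. arXiv:2612.44285.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery. *Probab. Theory Related Fields* 99.

Dudík, M., Langford, J., and Li, L. (2011). Doubly robust policy evaluation and learning. *ICML*.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9.

Gabbianelli, G., Neu, G., and Papini, M. (2024). Importance-weighted offline learning done right. *ALT*.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69.

Joachims, T., Swaminathan, A., and de Rijke, M. (2018). Deep learning with logged bandit feedback. *ICLR*.

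Kallus, N., and Zhou, A. (2018). Policy evaluation and optimization with continuous treatments. *AISTATS*.

Kleinberg, R., and Leighton, T. (2003). The value of knowing a demand curve. *FOCS*.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38.

Paes Leme, R., Sivan, B., Teng, Y., and Worah, P. (2023). Pricing query complexity of revenue maximization. *SODA*.

Rogozin, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.* 6.

Swaminathan, A., and Joachims, T. (2015). Counterfactual risk minimization. *ICML*.

Xu, M., Yin, X., Zhang, Y., Han, Y., Shen, H., and Chen, C. (2026). Doubly robust distributionally robust offline contextual pricing. arXiv:2610.30957.

Zhou, Z., Athey, S., and Wager, S. (2023). Offline multi-action policy learning. *Oper. Res.* 71.

## Appendix A: Proof of Lemma 1

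Write $A=A(u)$, $B=\sum_k(u-k)_+^2$ and $\omega=mW$. Then $W=B/A^2$ and $m\theta=u-B/A$. With $L=\lceil u\rceil$,
$$A\,(u-3m\theta)=\sum_{k<L}(u-k)(u-3k)=L\Big[(u-L+1)^2+\frac{L-1}2\Big]>0 .$$
Hence $B/A>2u/3$, and
$$m\theta<\frac u3,\qquad K(0)=\frac uA\le\frac32W,\qquad \frac1{u+1}\le W\le1.\tag{3}$$
The last bounds hold because $K$ is a distribution on $L$ points. In particular $\omega\to\infty$.

Take $n$ so large that $\nu\le2/3$ and $\omega\ge1$. The adjustment inside $\phi_a$ then has absolute value at most $3\nu/2\le1$, so $0\le\phi_a\le2$ and $|G_a|=O(\omega)$. Put $G_\pi=G_{\pi(X)}$ and $\lambda=2\nu/(\kappa\omega)$.

**Step 1: the mean.** We have $\phi_a\ge0$, $S_X(a_k)\ge S_X(a)$ and $\sum_kK(k)\phi_a(k)\ge a-\theta+(2q-1)\nu$. Therefore
$$\mathbb EG_\pi\ge J(\pi)-\big(\theta-(2q-1)\nu\big)_+ .\tag{4}$$

**Step 2: the variance.** For $a_k>0$ we have $\phi_a(k)^2\le a_k^2+5\nu$. Assumption 2 then gives $\phi_a(k)^2/\pi_0(a_k|X)\le m(\kappa+5\nu/\eta)$. The events $\{P=a_k\}$ are disjoint and $0\le v_q\le1$, so
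$$\mathrm{Var}(G_a|X)\le\kappa m\sum_{k:\,\phi_a(k)>0}K(k)^2\,v_q(S_X(a_k))+O(\nu\omega).$$
Whenever $\phi_a(k)>0$, the following identity holds for every $s$:
$$\phi_a(k)\,s+\nu\frac{K(k)}Wv_q(s)=a_k\,s+\nu q^2\frac{K(k)}W .$$
Take $s=S_X(a_k)$, multiply by $K(k)$, and sum over these $k$. Note that $\lambda\kappa m/2=\nu/W$. The sum of the terms $K(k)a_kS_X(a_k)$ is at most the conditional revenue of the discounted offer. Also $\mathrm{Var}(\mathbb E[G_\pi|X])\le1$. We obtain
$$\mathbb EG_\pi+\frac\lambda2\mathrm{Var}\,G_\pi\le J(\pi^K)+\nu q^2+O(\nu^2+\nu/\omega),\tag{5}$$
as well as $\mathrm{Var}\,G_\pi=O(\omega)$.

**Step 3: finite classes.** Let $\bar G_\pi$ be the sample mean, and set
$$\Delta_\pi=\bar G_\pi-\mathbb EG_\pi-\frac\lambda2\mathrm{Var}\,G_\pi .$$
Both $\lambda|G_\pi|$ and $\lambda\mathrm{Var}\,G_\pi$ are $O(\nu)$. The inequality $e^y\le1+y+\frac12y^2e^{|y|}$ therefore gives $\log\mathbb Ee^{n\lambda\Delta_\pi}\le n\lambda\,O(\nu^2)$. By Jensen's inequality, every finite class $\Pi'$ satisfies
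$$\mathbb E\max_{\pi\in\Pi'}\Delta_\pi\le\frac{\log|\Pi'|}{n\lambda}+O(\nu^2).\tag{6}$$
Observe that $H/(n\lambda)=\rho\omega/(2\nu)=O(\nu)$.

**Step 4: bounded pseudo-dimension.** We use two published bounds.

- (Haussler, 1995.) A class of $[0,1]$-valued functions with pseudo-dimension at most $d$ has, under any probability measure, an $L_1$ $\varepsilon$-net of size at most $e(d+1)(2e/\varepsilon)^d$.
- (Chernozhukov et al., 2014, Corollary 5.1.) Let $\mathcal F$ be countable, with $|f|\le b$ and $\mathbb Ef^2\le\sigma^2\le b^2$. Suppose its $L_2$ covering numbers at radius $\varepsilon b$ are at most $(C_0/\varepsilon)^{d'}$ under every finitely supported probability measure, for $0<\varepsilon\le1$, where $C_0\ge e$ and $d'\ge1$. Then $\mathbb E\sup_f|\bar f-\mathbb Ef|=O(\sigma\sqrt\gamma+b\gamma)$, where $\gamma=d'\log(C_0b/\sigma)/n$.

Let $\Lambda=H/d\to\infty$. We have $\omega\le m$ and $\omega=O(\nu^2/\rho)=O(\rho^{-1/3})=O((n/d)^{1/3})$. Thus $\log\omega\le\Lambda+O(1)$. By the first bound, $\Pi$ has an $L_1$ net $\Pi'$ of radius $1/(\omega\Lambda)$ with $\log|\Pi'|\le(1+o(1))H$. Write $\pi'$ for a net point nearest to $\pi$.

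Set $K(k)=0$ for $k<0$. Then $G_a=\sum_pc_a(p)\hat S_q(p)$, where $p\le1$ ranges over multiples of $1/m$ and
$$c_a(p)=\psi_p\big(K(m(a-p))\big),\qquad \psi_p(z)=z\,\big(p+(2q-1)\nu z/W\big)_+ .$$
Each $\psi_p$ is 3-Lipschitz on $[0,K(0)]$, and $K$ has total variation $2K(0)\le3W$. So the sum of $|c_{a+1/m}(p)-c_a(p)|$ over $p$ is at most $9W$, and so is its sum over $a$. Moreover $0\le c_a\le3W$ and $\|c_a\|_1\le2$. This has two consequences.

First,
$$\mathbb E[(G_a-G_{a'})^2|X]\le2\|c_a-c_{a'}\|_1^2+\frac{2m}\eta\|c_a-c_{a'}\|_2^2=O(\omega)\,\|c_a-c_{a'}\|_1=O(\omega^2|a-a'|).$$
Hence $\mathbb E(G_\pi-G_{\pi'})^2=O(\omega/\Lambda)$.

Second, for each record, $a\mapsto G_a$ has total variation $O(\omega)$. It is thus a difference of two nondecreasing functions bounded by $O(\omega)$. Applying a record-dependent nondecreasing function to $\pi(X)$ does not increase pseudo-dimension, since each threshold on the result is a threshold on $\pi(X)$. So the functions $G_\pi-G_{\pi'}$ are signed sums of four functions from classes of pseudo-dimension at most $d$. By Haussler's bound they meet the covering condition with $b\asymp\omega$, $d'=O(d)$ and $C_0=O(1)$.

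Take $\sigma^2\asymp\omega/\Lambda$, so that $\gamma=O(H/n)$. Since $\omega H/n=O(\nu^2)$, the expected supremum of the centered sample means of $G_\pi-G_{\pi'}$ is $O(\nu/\sqrt\Lambda+\nu^2)$. Also
$$\lambda\,|\mathrm{Var}\,G_\pi-\mathrm{Var}\,G_{\pi'}|=O(\lambda\sigma\sqrt\omega)=O(\nu/\sqrt\Lambda).$$
Together with (6), this gives $\mathbb E\sup_{\pi\in\Pi}\Delta_\pi\le\rho\omega/(2\nu)+o(\nu)$.

**Step 5: conclusion.** For every $\pi\in\Pi$ we have $\bar G_{\hat\pi}\ge\bar G_\pi$. By (5),
$$\mathbb EJ(\hat\pi^K)\ge\mathbb EG_\pi-\mathbb E\sup_{\Pi}\Delta-\nu q^2-O(\nu^2+\nu/\omega).$$
Now apply (4), Step 3 or Step 4, and the identity
$$\nu q^2+(\theta-(2q-1)\nu)_+=\max_{0\le s\le1}\{\theta s+\nu v_q(s)\}.$$
The remainder in case (F) follows from $1/\omega\le(u+1)/m$. ∎

## Appendix B: Proof of Theorem 1

We drop the stars. Since $u^2-k^2=2u(u-k)-(u-k)^2$, we have $D=2uA-B$. By (2),
$$q=\frac D{2uA}=1-\frac B{2uA}=\frac12+\frac{m\theta}{2u}.\tag{7}$$
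By (3), $q\in[\frac12,\frac23)$. Equation (7) also gives $(2q-1)\nu=\theta$. The expression maximized in (1) is therefore constant in $s$, with value $\nu q^2=hq$. The next term is
$$\frac{\rho mW}{2\nu}=\frac{m^2\rho}A\cdot\frac B{2uA}=h(1-q).$$
The two terms sum to $h$.

It remains to check the hypotheses of Lemma 1. From $D(u)\ge\int_0^u(u^2-y^2)\,dy=2u^3/3$ we get $\nu=u/m\le(3\rho)^{1/3}$. Also $\rho mW=2q(1-q)\nu^2$. Finally, $\nu\le2h$ gives the stated remainders. ∎

## Appendix C: Proof of Theorem 2

**Step 1: peaks.** We give the construction in a form that Appendices D and E will reuse. Let $s$ stay in a compact subset of $(0,1)$, and $v$ in a compact subset of $(0,1]$. Let $\xi=\xi(s,v)>0$ solve
$$\frac1m\sum_{k\ge0}\Big(\xi-\frac{sk}m\Big)_+^2=2\rho v.\tag{8}$$
The left side lies between $\xi^3/(3s)$ and $\xi^3/(3s)+\xi^2/m$. Hence
$$\xi\le(6sv\rho)^{1/3},\qquad\text{and}\qquad \xi\sim(6sv\rho)^{1/3}\ \text{ if }m^3\rho\to\infty.\tag{9}$$

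Fix $t\in(0,1)$ and then a small $\epsilon>0$. For a feature value $x$, take $I$ and $\bar p$ from Definition 1. The base demand is $S^0(p)=\min\{1,s\bar p/p\}$. Its revenue is at most $s\bar p$, and $S^0=s+O(\epsilon)$ on $I$. For a ladder price $b\in I$, called a *peak*, define
$$S^b(p)=\begin{cases}\max\{S^0(p),\ (s\bar p+t\xi)/b\},&p\le b,\\ S^0(p),&p>b.\end{cases}$$
For large $n$ this is a valid demand function, and its revenue at $b$ is $s\bar p+t\xi$.

Let $\delta_b=S^b-S^0$. Since $(s\bar p+t\xi)/b\ge s$, at $p=b-k/m$ we have
$$0\le p\,\delta_b(p)\le(t\xi-sk/m)_+\le t\,(\xi-sk/m)_+ .$$
So $\delta_b$ vanishes outside the *bump* $\{b-k/m:0\le k<\ell\}$, where $\ell=\lceil m\xi/s\rceil=o(m)$. The price $b$ is optimal, and every price outside the bump loses at least $t\xi$.

There are $(1+o(1))m|I|$ peaks whose bumps lie in $I$. By (8), the sum over these peaks of $\sum_k\pi_0(b-k/m|x)(\xi-sk/m)_+^2$ is at most $2m\rho v\,\pi_0(I|x)$. By thinness and Markov's inequality, at least a fraction $\epsilon/(1+\epsilon)$ of them satisfy
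$$\sum_p\pi_0(p|x)\,\delta_b(p)^2\le(1+O(\epsilon))\,\frac{2t^2vH}n.\tag{10}$$
Keep the most frequent residue of $mb$ modulo $\ell$. This leaves at least $\bar M=\lfloor c\,m/\ell\rfloor$ such peaks with disjoint bumps, where $c>0$ does not depend on $x$ or $n$. By (9), $\bar M$ is at least a constant times $\min\{m,\rho^{-1/3}\}$.

**Step 2: the policy class.** In case (P), take the given $d$ and $M=\bar M$, and note that $\rho=O(\frac dn\log\frac nd)$. In case (F), take $d=\lceil\log N/\log\bar M\rceil$ and $M=\lfloor N^{1/d}\rfloor\le\bar M$, and note that $N^{1/d}\ge\min\{N,\bar M^{1/2}\}$. In both cases
$$M\to\infty,\qquad H\le(1+o(1))\,d\log M .$$

Let $X$ be uniform on $d$ feature values, each with $M$ of the peaks above. Let $\Pi$ consist of the policies that choose one of these peaks at each of the $d$ values, and price 1 elsewhere. It has $M^d$ members and pseudo-dimension at most $d$. Draw the true peak uniformly and independently at each feature value. The average regret is then at least $t\xi$ times the probability that the price offered to a new customer misses the true bump.

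**Step 3: the bump cannot be found.** Take $v=s(1-s)$. Fix $x$ and the peaks at the other feature values. Let $Q_j$ be the law of one record when the $j$th peak $b$ is used at $x$, and let $Q_0$ be its law when $S^0$ is used there. Put $Z=dQ_j/dQ_0-1$. Then $|Z|=O(\xi)=o(1)$. For $\epsilon$ small enough and $n$ large, (10) gives
$$n\,\mathbb E_0Z^2=\frac nd\sum_p\frac{\pi_0(p|x)\,\delta_b(p)^2}{S^0(p)(1-S^0(p))}\le2t^{3/2}\log M.\tag{11}$$

Under $Q_j$, the variable $\log(1+Z)$ has mean $(\frac12+o(1))\mathbb E_0Z^2$ and second moment $(1+o(1))\mathbb E_0Z^2$. The log-likelihood ratio of the sample therefore has mean at most $(t^{3/2}+o(1))\log M$ and variance $O(\log M)$. By Chebyshev's inequality, it exceeds $t\log M$ with probability $o(1)$.

Let $E_j$ be the event that a price drawn from the output policy at $x$ lies in bump $j$. Then $Q_j^n(E_j)\le M^tQ_0^n(E_j)+o(1)$, uniformly in $j$, $x$ and the other peaks. The events $E_j$ are disjoint, so
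$$\frac1M\sum_jQ_j^n(E_j)\le M^{t-1}+o(1)\to0 .$$
Since $t<1$ is arbitrary, the minimax regret is at least $(1-o(1))\,\xi(s,s(1-s))$.

Finally, take $s=q_*$. At $\xi=h=q_*u_*/m$, the left side of (8) is $q_*^2B/m^3$. By (2) and (7), the right side is
$$\frac D{m^3}\cdot q_*\cdot\frac B{2u_*A}=\frac{q_*^2B}{m^3}.$$
Thus $\xi(q_*,q_*(1-q_*))=h$. ∎

## Appendix D: Proof of Theorem 3

**Upper bound in part 1.** Let $s_q$ maximize $sv_q(s)$ on $[0,1]$, and put $h_q=(6\Gamma(q)\rho)^{1/3}$. Choose
$$u=\frac{mh_q}{s_q}\to\infty,\qquad \nu=\frac{h_q}{3v_q(s_q)} .$$
Then $\theta\sim h_q/(3s_q)$ and $W\sim4/(3u)$, so $\rho mW/(2\nu)\sim h_q/3$. Up to $o(h_q)$, the expression maximized in (1) is
$$\frac{h_q}3\Big(\frac s{s_q}+\frac{v_q(s)}{v_q(s_q)}\Big).$$
This is affine in $s$, and its slope is a positive multiple of the derivative of $sv_q(s)$ at $s_q$. It is therefore maximized at $s_q$, with value $2h_q/3$. Lemma 1 bounds the regret by $(1+o(1))h_q$. This argument also applies in case (P).

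**Lower bounds.** We show that, for each fixed $s\in(0,1)$ and any growth of $m$, every local rule built on $\bm R_q$ has worst-case regret at least
$$(1-o(1))\,\xi(s,v_q(s)).\tag{12}$$
Part 1 then follows from (9) by letting $s\to s_q$. This also gives part 2 for $\tau=\infty$.

For finite $\tau>\frac12$, the limit of $u_*$ exceeds 1. By (7), $q_*$ tends to some $s>\frac12$, and $v_{1/2}(s)=\frac14>s(1-s)$. By (8), $m\xi(s,v)$ is a continuous function of $(s,m^3\rho v)$ that is strictly increasing in its second argument. So $\xi(s,\frac14)/h$ tends to a limit above 1, and (12) gives part 2.

**Step 1: reduction to one score.** Use the peaks of Appendix C with $v=v_q(s)$, $I=(1-\epsilon,1]$ and $\bar p=1$. Under uniform logging, every peak with its bump in $I$ satisfies (10). Now hold $M$ *fixed*, and choose peaks converging to $M$ distinct interior points of $I$. Form the product class on $d=\lfloor\log N/\log M\rfloor$ feature values.

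Around each peak take a window of radius $\max\{r_n,\xi/s\}$. For large $n$ these windows are disjoint and lie in $I$. A local rule that selects a wrong peak therefore misses the true bump.

Fix $x$ and condition on all records with other features. This fixes the number $n_x$ of records at $x$. Since $n/d\to\infty$, we may assume $n_x\sim n/d$. The objective separates across feature values. At $x$, the rule thus picks the largest of $M$ scores, with a fixed priority for ties:
$$T_j=\text{constant}+\sum_{i:\,X_i=x,\ P_i\in\text{window }j}w_j(P_i)(Y_i-q).$$

The number of records in the windows is binomial with success probability $o(1)$. Its total variation distance from the Poisson law with the same mean is at most that probability (Barbour and Hall, 1984). We may therefore treat these records as a Poisson process with intensity $n_x/m$ per price. The scores are then independent.

Write $\mathbb P_j$ for the law with peak $j$, and $\mathbb P_0$ for the law with no peak at $x$. They differ only in window $j$. We claim that, uniformly over half-lines $U$,
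$$\mathbb P_j(T_j\in U)\le M^t\,\mathbb P_0(T_j\in U)+\alpha_M+o(1),\qquad \alpha_M=\frac2{(t-t^{3/2})^2\log M}.\tag{13}$$
Given the other scores, selecting peak $j$ is an event of this form. Averaging over $j$, the rule is correct with probability at most $M^{t-1}+\alpha_M+o(1)$. Letting $n\to\infty$, then $M\to\infty$, and then $t\to1$ proves (12).

**Step 2: proof of (13).** Drop the index from $w_j$, and let $\delta$ be the demand perturbation. Order the prices in the window by decreasing $|w|$. Call the initial portion of the process with total intensity $1/\xi$ *heavy*, splitting the records at one price by independent thinning if necessary. If the total intensity is smaller, call everything heavy. Call the rest *light*.

The two parts are independent. There is a $w_0\ge0$ such that $|w|\ge w_0$ on the heavy part and $|w|\le w_0$ on the light part. The Kullback–Leibler divergence between the two laws of the heavy part is $O(\xi^{-1}\cdot\xi^2)=o(1)$. Those laws thus agree up to $o(1)$ in total variation.

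If the light sum $T'$ is identically zero, (13) follows. Otherwise $w_0>0$. Let $\iota_p\le n_x/m$ be the light intensities. Under $\mathbb P_0$, the variance of $T'$ is
$$\sigma^2=\sum_p\iota_p\,w(p)^2\,v_q(S^0(p)).$$
Under $\mathbb P_j$, the variance is $(1+o(1))\sigma^2$, and the mean moves by $\mu\sigma=\sum_p\iota_pw(p)\delta(p)$. By Cauchy–Schwarz and (10), for $\epsilon$ small enough,
$$\mu^2\le\frac{n_x}m\sum_p\frac{\delta(p)^2}{v_q(S^0(p))}\le2t^{3/2}\log M .$$

*Case 1: $\sigma\ge w_0\xi^{-1/4}$.* The sum $T'$ is compound Poisson with jumps bounded by $w_0$. The Berry–Esseen theorem, applied through infinite divisibility, gives a normal approximation with Kolmogorov error $O(w_0/\sigma)=o(1)$. So $(T'-\mathbb E_0T')/\sigma$ is within Kolmogorov distance $o(1)$ of $N(0,1)$ under $\mathbb P_0$, and of $N(\mu,1)$ under $\mathbb P_j$.

Under $N(\mu,1)$, the log-likelihood ratio of these two normal laws has mean $\mu^2/2$ and variance $\mu^2$. It exceeds $t\log M$ with probability at most $\alpha_M$. Conditioning on the heavy part gives (13).

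*Case 2: $\sigma<w_0\xi^{-1/4}$.* Since $\mu$ is bounded, Chebyshev's inequality gives $|T'-\mathbb E_0T'|\le w_0\xi^{-1/3}$ with probability $1-o(1)$ under both laws.

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961) in the following form. Suppose $r$ independent variables each take two values at least $w_0$ apart, with probabilities bounded away from zero. Then their sum lies in any given interval of length $zw_0$ with probability $O((1+z)/\sqrt r)$.

Given the offered prices, the heavy sum has this form, and $r\ge1/(2\xi)$ with probability $1-o(1)$. It therefore lies in any given interval of length $2w_0\xi^{-1/3}$ with probability $O(\xi^{1/6})+o(1)$. Replacing $T'$ by the constant $\mathbb E_0T'$ thus changes the probability of $\{T_j\in U\}$ by $o(1)$ under both laws. Hence $\mathbb P_j(T_j\in U)=\mathbb P_0(T_j\in U)+o(1)$, which implies (13). ∎

## Appendix E: Proof of Proposition 1

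The estimate $\hat S_0$ needs $P$ only when $Y=1$, and $\hat S_1$ needs it only when $Y=0$. The upper bound in Appendix D applies, with $\Gamma(0)=1$ and $\Gamma(1)=\frac14$.

For the lower bounds, repeat Appendix C with $v=s$ when refused prices are erased, and with $v=1-s$ when accepted prices are erased. At feature value $x$, the erased records form a single outcome. Its conditional probability is bounded away from zero, so we still have $|Z|=o(1)$.

For the retained records, the denominator in (11) becomes $S^0(p)$ in the first case and $1-S^0(p)$ in the second. The erased outcome adds to the sum a constant multiple of
$$\Big(\frac1m\sum_p\delta_b(p)\Big)^2\le\frac\ell m\cdot\frac1m\sum_p\delta_b(p)^2 .$$
This is negligible because $\ell=o(m)$. So the bound in (11) still holds, and the minimax regret is at least $(1-o(1))\,\xi(s,v)$. Now apply (9), letting $s\to1$ in the first case and taking $s=\frac12$ in the second. ∎
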